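# Approximating Log-supermodular Models Requires Attractive Factors of Linear Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether log-supermodular distributions can be approximated by models built from small attractive factors, when any number of latent variables may be added. We construct a log-supermodular Markov random field on $n$ binary variables, each interacting with a bounded number of others, for which this fails even with factors of order $cn$. Every such model is at Wasserstein distance $\Omega(n)$, at KL and Rényi divergence $\Omega(n)$, and at total variation distance $1-e^{-\Omega(n)}$ from the target. The order and the distances are optimal up to constants. We then identify the obstruction on every bounded-degree graph. In the worst case, the required order is governed by the size of the pieces into which the graph can be cut by deleting few vertices. Hence bounded order suffices for all local log-supermodular models on a family of graphs exactly when the family is hyperfinite, and in that case no latent variables are needed.

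## 1. Introduction

A distribution over the subsets of a finite set $V$ is *log-supermodular* if $P(A)\propto\exp(-F(A))$ for a submodular function $F$. Scalable methods for these models use more than this definition. They need $F$ to be presented as a sum of simple factors, *each* of them submodular, possibly after latent variables have been added. This is true of graph cuts, of the Bethe lower bound of Ruozzi (2012), and of the parallel message passing scheme of Djolonga and Krause (2015).

How much is lost by this requirement? If interactions of both signs are allowed, nothing is lost, because pairwise models with latent variables approximate every distribution (Le Roux and Bengio, 2008). One may hope for an attractive counterpart: that for each target error per variable, attractive factors of some fixed order suffice. We show that this fails even for orders proportional to $|V|$.

**Related work.** Djolonga and Krause (2014; 2015) introduced the variational method L-Field to handle attractive interactions of high order. They showed that it returns the factorized distribution closest to $P$ in the Rényi divergence of infinite order. We study the same approximation problem over a much larger family.

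The closest results concern exact representation. Živný, Cohen and Jeavons (2009) proved that a submodular function of four variables, due to Promislow and Young (2005), cannot be obtained from pairwise submodular terms by minimizing over latent variables. McQuillan (2011) and Bulatov et al. (2013) proved the analogous separation for summation. The latter conjectured that no fixed order generates all log-supermodular functions. That conjecture follows from Theorem 1 below, but it is compatible with an error per variable that tends to zero as the order grows. Our subject is this quantitative question.

Our proof borrows several tools.

- The four-variable function above is a form of the Vámos polymatroid. Our handling of latent variables is modeled on the common information argument for Ingleton's inequality (Hammer et al., 2000).
- We replace sums by minima using the perturbation identity of Hazan and Jaakkola (2012). Liu and Yin (2026) recently used an equivalent identity for approximate counting.
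- We use Wasserstein continuity of entropy (Polyanskiy and Wu, 2016), an averaging argument as in the pinning lemma (Montanari, 2008), and the rounding scheme of Kleinberg and Tardos (2002).

**Our contributions.** First, we give a bounded-degree log-supermodular model that is at linear distance from all attractive latent-variable models of order up to $cn$ (Theorem 1). Secondly, we prove a lower bound for every bounded-degree graph, which matches the simple strategy of cutting the graph into pieces (Theorems 2 and 3). Thirdly, we deduce a characterization of the graph families on which bounded order suffices (Corollary 1). The main technical step recovers a partition of the graph from the factors of an arbitrary approximating model.

## 2. Background: Attractive models with latent variables

Every variable takes values in a finite totally ordered set, and $\vee,\wedge$ denote the coordinatewise maximum and minimum. For a real function $g$ of such variables, put
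$$I_g(x,z)=g(x)+g(z)-g(x\vee z)-g(x\wedge z).$$
The function is *submodular* if $I_g\ge0$. An *attractive factor of order $k$* is a submodular function that depends on at most $k$ variables, called its *scope*. Throughout, $k\geq2$ and $n=|V|$. We call the elements of $V$ *sites* and identify subsets of $V$ with binary vectors.

**Definition 1.** Let $\mathcal S_k$ be the class of real-valued pointwise limits of functions
$$G(x)=\min_y\sum_j g_j(x,y),$$
where the $g_j$ are finitely many attractive factors of order $k$. Let $\mathcal A_k$ be the closure of the set of distributions $Q(A)\propto e^{-G(A)}$ on $2^V$ with $G\in\mathcal S_k$.

There is no bound on the number of factors, their strength, the number of latent variables, or their number of states. Latent variables may also be summed out.

**Lemma 1.** *The class $\mathcal S_k$ is closed under nonnegative linear combinations, fixing a variable, minimizing over a variable, and the operation $G\mapsto-\log\sum_ye^{-G(\cdot,y)}$.*

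**Examples.** By Lemma 1, $\mathcal A_k$ contains the visible marginal of every product of log-supermodular factors of order $k$. Factors with hard constraints are included as limits (Appendix A.1). Already $\mathcal A_2$ contains ferromagnetic Boltzmann machines of any width and depth. It also contains all models with graph-representable energies, such as the superpixel potentials of Kohli et al. (2009).

**Distances.** We write $W_1(P,Q)$ for the least expected Hamming distance in a coupling of $P$ and $Q$. We write $D_\alpha$ for the Rényi divergence of order $\alpha$. Thus $D_1=\mathrm{KL}$,
$$D_{1/2}(P\|Q)=-2\log\sum_A\sqrt{P(A)Q(A)},\qquad D_\infty(P\|Q)=\log\max_A\frac{P(A)}{Q(A)}.$$
The divergence $D_\alpha$ is nondecreasing in $\alpha$ (van Erven and Harremoës, 2014).

## 3. A model that needs linear order

Our main result is the following.

**Theorem 1.** *There is a constant $c>0$ with the following property. For all large $n$ there is a strictly positive log-supermodular distribution $P$ on $n$ binary variables, each interacting with $O(1)$ others, such that every $Q\in\mathcal A_k$ with $k\le cn$ satisfies*

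1. $W_1(P,Q)\ge cn$;
2. $D_\alpha(P\|Q)\ge cn$ *and* $D_\alpha(Q\|P)\ge cn$ *for all* $\alpha\in[1/2,\infty]$;
3. $\|P-Q\|_{\mathrm{TV}}\ge1-e^{-cn}$.

All proofs are in the appendix. We note three consequences.

First, the bounds are optimal up to the constant. A single factor of order $n$ represents $P$, and $W_1\le n$ always. The L-Field approximation has $D_\infty(P\|Q)\le n\log2$, since it is at least as good as the uniform distribution. So on this model, factors of order $cn$ and unlimited latent variables improve on L-Field by at most a constant factor.

Secondly, the result applies to energies. If $\|F-G\|_\infty\le\delta$, then the corresponding distributions are within $2\delta$ in $D_\infty$. Hence the energy of $P$ is at uniform distance at least $cn/2$ from every function in $\mathcal S_k$ with $k\le cn$. In particular this holds for every graph cut energy with auxiliary nodes.

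Thirdly, the energy of $P$ is submodular and is a sum of terms of bounded order. Requiring the individual terms to be submodular therefore raises the necessary order from $O(1)$ to $\Omega(n)$, even approximately.

**The construction.** Let $H$ be a connected graph on $V$ with maximum degree at most $d$. Put $\Delta=d^2$ and assume $n\ge\Delta+2$. Let $\Gamma$ join two sites when their distance in $H$ is one or two, so that $\Gamma$ has maximum degree at most $\Delta$. Neighborhoods $N(p)$, balls $B_r(p)$, edges and triangles refer to $\Gamma$ unless stated otherwise.

Let $t(A)$ be the number of triangles in the induced graph $\Gamma[A]$. Let $\ell(A)$ be the number of edges of $\Gamma[A]$ that lie in no triangle of $\Gamma[A]$. For a parameter $\tau$, define
$$F(A)=\tau|A|-\ell(A)-2t(A),\qquad P(A)\propto e^{-F(A)}.\tag{1}$$
Theorem 1 takes $H$ to be an expander and $\tau$ a large constant. On two triangles that share an edge and induce no further edge, $F$ is the function of Promislow and Young, up to a modular term and a constant.

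**Lemma 2.** *The function (1) has the following properties.*

1. *It is submodular, and it is a sum of terms whose scopes have diameter at most $4$ in $H$.*
2. *For $p\notin A$, the gain $F(A+p)-F(A)$ depends only on $A\cap B_2(p)$ and differs from $\tau$ by at most $2\Delta^2$. It equals $\tau$ if $A\cap B_2(p)=\emptyset$.*
3. *For $u\ne v$, $I_F(\{u\},\{v\})$ is $1$ if $uv$ is an edge and $0$ otherwise. For every triangle $uvw$, $I_F(\{u,v\},\{u,w\})=0$.*

## 4. Order and graph fragmentation

Theorem 1 is a special case of a result for all graphs.

**Definition 2.** Let $\operatorname{frag}_\eta(H)$ be the least $K$ such that deleting at most $\eta n$ vertices of $H$ leaves components with at most $K$ vertices each. A family of graphs is *hyperfinite* if, for each $\eta>0$, $\operatorname{frag}_\eta$ is bounded on the family (Elek, 2007).

**Definition 3.** A log-supermodular model on $H$ is *$(r,L)$-local* if all gains of its energy are at most $L$ in absolute value, and the energy is a sum of terms whose scopes have diameter at most $r$ in $H$. The terms need not be submodular.

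Cutting the graph is a standard way to approximate a local model (see Jung and Shah, 2007). In our setting it gives the following bound.

**Theorem 2.** *Let $H$ have maximum degree at most $d$, where $d\ge2$, and let $P$ be $(r,L)$-local on $H$. For every $\eta>0$ there is a product $Q$ of attractive factors of order at most $\operatorname{frag}_\eta(H)$, without latent variables, such that $|\log(P(A)/Q(A))|\le2Ld^{r+1}\eta n$ for all $A$.*

Conversely, any sufficiently good approximation of the model (1) must use factors about as large as the pieces of such a cut.

**Theorem 3.** *For every $d\ge2$ and $\eta\in(0,1)$ there are $\tau,c>0$ with the following property. Let $H$ be connected, with maximum degree at most $d$ and $n\ge d^2+2$ vertices, and let $P$ be given by (1). If $Q\in\mathcal A_k$ and some distribution $\mu$ satisfies*
$$W_1(\mu,P)+\mathrm{KL}(\mu\|Q)<cn,$$
*then $k\ge c\cdot\operatorname{frag}_\eta(H)$.*

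The choices $\mu=Q$ and $\mu=P$ give bounds for $W_1$ and for $\mathrm{KL}$. Together, the two theorems yield a characterization.

**Corollary 1.** *For a family of connected graphs of bounded degree, the following are equivalent.*

1. *The family is hyperfinite.*
2. *For all $r,L$ and $\delta>0$ there is a $k$ such that every $(r,L)$-local model $P$ on the family has $D_\infty(P\|Q)\le\delta n$ for some product $Q$ of attractive factors of order $k$, without latent variables.*
3. *For all $r,L$ and $\delta>0$ there is a $k$ such that every $(r,L)$-local model $P$ on the family has $\mathrm{KL}(P\|Q)\le\delta n$ for some $Q\in\mathcal A_k$.*

Pixel grids are hyperfinite, so bounded order is adequate for local image models at any fixed error per pixel. Expanders are at the other extreme.

## 5. Recovering a partition from the factors

The proof of Theorem 3 rests on a statement about energies. It says that if a function in $\mathcal S_k$ looks like $F$ near most sites, and most sites barely interact with a sparse random set, then the graph breaks into pieces of size $O(k)$.

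**Lemma 3.** *There is a constant $C$, depending only on $\Delta$, for which the following holds. Let $0<\varepsilon,\rho\le1$, let $\Omega\subseteq V$, and let $G\in\mathcal S_k$ be a function on $2^\Omega$. Let $R$ contain each site of $\Omega$ independently with probability $\rho$. Call a site $p$*

- **regular** *if $B_{\Delta+2}(p)\subseteq\Omega$ and $|G(A)-F(A)|\le\varepsilon$ for all $A\subseteq B_{\Delta+2}(p)$;*
- **shielded** *if $p\in\Omega\setminus R$ and $I_G(\{p\},R)\le\varepsilon$.*

*If the expected number of sites of $V$ that are not both regular and shielded is at most $\varepsilon n$, then*
$$\operatorname{frag}_{C\varepsilon}(\Gamma)\le\frac{4\Delta k}{\varepsilon\rho^2}.$$

The idea is as follows. Each edge carries one unit of attraction, and we define how this unit is shared among the factors. The triangle identity in Lemma 2 forces neighboring edges to share it in nearly the same way. A factor can take a share at a site only through a variable that responds to that site. If one variable responds to many sites, it is already triggered by $R$, and then it is of no use at a shielded site. So each factor serves only $O(k)$ sites, and the shares form a fractional partition of the graph.

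To apply the lemma, we show that a distribution close to $P$ has such an energy around a typical sample, after we add a little noise and sum out a few random sites.

## 6. Conclusion

We have shown that attractive factors of sublinear order do not approximate all log-supermodular distributions, whatever latent structure is used. For local models on bounded-degree graphs, bounded order suffices exactly on hyperfinite families. Our constants are small, and we have not tried to optimize them.

The results concern representation and do not show that inference is hard. They rule out replacing a general log-supermodular model by a nearby pairwise attractive one. They do not decide whether log-supermodular counting reduces to the pairwise case by other means, a question left open by Chen et al. (2015).

## A. Theory

### A.1. Closure properties

*Proof of Lemma 1.* For sums, use disjoint sets of latent variables. Scaling and fixing a variable preserve submodularity and do not increase the order. Minimizing over a variable makes it latent. All these operations commute with pointwise limits.

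For the last operation, let $\xi(y)$ be independent zero-mean Gumbel variables, one for each value of $y$. Then
$$-\log\sum_ye^{-G(x,y)}=\mathbb E\min_y\big(G(x,y)-\xi(y)\big).$$
For each fixed $\xi$, the minimum belongs to $\mathcal S_k$, because unary terms are submodular. By the law of large numbers, the expectation is a pointwise limit of finite averages of such minima. ∎

A submodular factor $g$ that takes the value $+\infty$ is the increasing limit, as $m\to\infty$, of $g_m(x)=\min_z\big(g(z)+m\|x-z\|_1\big)$. Here states are identified with integers. The functions $g_m$ are finite and submodular and have the same scope. So hard constraints do not enlarge $\mathcal A_k$.

### A.2. Properties of the construction

*Proof of Lemma 2.* In terms of the indicator vector $x$ of $A$,
$$\ell+2t=\sum_{\text{edges }uv}x_ux_v\prod_{w\in N(u)\cap N(v)}(1-x_w)+2\sum_{\text{triangles }uvw}x_ux_vx_w .$$
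Each scope has diameter at most $2$ in $\Gamma$, hence at most $4$ in $H$.

Consider the mixed second difference in two variables $x_p,x_q$. Each triangle $pqw$ contributes $2x_w$. An edge term can contribute a negative amount only if one of $p,q$ is an endpoint of the edge and the other is a common neighbor of its endpoints. The edge is then $pw$ or $qw$ for a triangle $pqw$, and its contribution is at least $-x_w$. The total is nonnegative, so $F$ is submodular.

The gain of $p$ depends only on $A\cap B_2(p)$, by the diameter bound. Adding $p$ changes $\ell$ by at most $\Delta+\binom\Delta2$ and $t$ by at most $\binom\Delta2$. It changes neither if $p$ has no neighbor in $A$. This proves part 2.

For part 3, $F$ takes the values $\tau$, $2\tau$, $2\tau-1$ and $3\tau-2$ on singletons, non-edges, edges and triangles, respectively. ∎

We also need a property of $\Gamma$. Each $N(p)$ has at least two vertices and induces a connected graph. Indeed, the $H$-neighbors of $p$ form a clique of $\Gamma$, and every other vertex of $N(p)$ is adjacent to one of them. In particular, every edge lies in a triangle. Moreover:

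$(\ast)$ *If $S\ne V$ induces a connected graph and $|S|\ge2$, then some $w\notin S$ is adjacent to both ends of an edge inside $S$.*

To see this, take $u\in S$ with a neighbor outside $S$. The connected set $N(u)$ meets both $S$ and its complement. So it contains an edge $vw$ with $v\in S$ and $w\notin S$.

### A.3. Approximation by cutting

*Proof of Theorem 2.* Normalize the energy $F$ and each of its terms to vanish at $\emptyset$. Let $B$ be the deleted set in Definition 2. Let $B'$ consist of the vertices within $H$-distance $r$ of $B$, so $|B'|\le d^{r+1}\eta n$. Let $V_1,V_2,\dots$ be the components of $H-B$ with the vertices of $B'$ removed.

No scope meets two different sets $V_i$, since a path of length at most $r$ between them would pass through $B$. Hence
$$G(A):=\sum_iF(A\cap V_i)=F(A\setminus B').$$
Each summand is a restriction of $F$, so it is an attractive factor of order at most $\operatorname{frag}_\eta(H)$. We have $|F-G|\le L|B'|$, and the log-partition functions differ by at most the same amount. Take $Q\propto e^{-G}$. ∎

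## B. Proofs for Sections 3–5

### B.1. Proof of Lemma 3

In this proof, the constants in $O(\cdot)$ depend only on $\Delta$. After changing $G$ by at most $\varepsilon$ pointwise, we may assume that $G(A)=\min_y\Phi(A,y)$ exactly, where $\Phi=\sum_{j\in J}g_j$ is a finite sum of attractive factors of order $k$. The inequalities at regular and shielded sites then hold with $5\varepsilon$ in place of $\varepsilon$.

**Tight configurations.** A *configuration* assigns values to all visible and latent variables. A configuration $x$ lies *over* $A$ if its visible part is $A$. Its *excess* is then $e(x)=\Phi(x)-G(A)\ge0$.

Write $\mathbf g=(g_j)_{j\in J}$ and $\mathbf I(x,z)=(I_{g_j}(x,z))_{j\in J}$. The vector $\mathbf I(x,z)$ is nonnegative. If $x$ and $z$ lie over $A$ and $A'$, then
$$\|\mathbf I(x,z)\|_1+e(x\vee z)+e(x\wedge z)=I_G(A,A')+e(x)+e(z).\tag{2}$$

Call $x$ *tight* if $e(x)=O(\varepsilon)$. Call a pair $(A,A')$ *flat* if $I_G(A,A')=O(\varepsilon)$. For vectors, write $\lambda\approx\lambda'$ if $\|\lambda-\lambda'\|_1=O(\varepsilon)$. Since all terms on the left of (2) are nonnegative, we obtain the following rule.

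> If $x,z$ are tight and lie over a flat pair, then $x\vee z$ and $x\wedge z$ are tight, and $\mathbf I(x,z)\approx0$.

Each tight configuration below is produced by a number of applications of this rule that is bounded in terms of $\Delta$. The constants therefore stay uniform.

Nested pairs of sets are always flat. Inside the ball $B_{\Delta+2}(p)$ of a regular site, Lemma 2 gives two more kinds of flat pairs: two edges of a triangle, and two non-adjacent singletons.

By (2), the configurations over $A$ with zero excess are closed under $\wedge$. Let $y(A)$ be the least of them. If $A\subseteq A'$, then (2) shows that $y(A)\wedge y(A')$ has zero excess. Hence
$$A\subseteq A'\ \Longrightarrow\ y(A)\le y(A').\tag{3}$$
We abbreviate $\{u,v\}$ to $uv$. For every site $u$ with $B_1(u)\subseteq\Omega$, define a configuration over $\{u\}$ by
$$a_u=\bigvee_{\text{triangles }uvw}\big(y(uv)\wedge y(uw)\big).$$
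In Steps 1–3, fix a regular site $p$.

**Step 1. For $u\in B_{\Delta+1}(p)$, $a_u$ is tight. For an edge $uv$ inside $B_{\Delta+1}(p)$, $a_u\vee a_v$ is tight.**

The first claim follows directly from the rule. For the second, choose a triangle $uvw$. By the rule,
$$z=y(uv)\wedge\big(y(uw)\vee y(vw)\big)$$
is tight over $uv$. By distributivity, $z\le a_u\vee a_v$. Thus $a_u\vee a_v=(z\vee a_u)\vee a_v$. Both joins are over nested pairs, so the result is tight.

**Step 2. For every edge $uv$ inside $B_1(p)$, some tight configuration over $\emptyset$ dominates $m=a_u\wedge a_v$.**

We grow a connected set $S$, starting from $\{u,v\}$. For each $s\in S$ we maintain a tight configuration $c_s$ over $\{s\}$ with $c_s\ge a_s\vee m$. Initially $c_u=a_u$ and $c_v=a_v$.

By $(\ast)$, there is a site $w\notin S$ adjacent to both ends of an edge $ss'$ in $S$. The configuration $c_s\vee a_w=c_s\vee(a_s\vee a_w)$ is tight over $sw$, by Step 1 and the rule. Likewise $c_{s'}\vee a_w$ is tight over $s'w$. The pair $(sw,s'w)$ is flat, so
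$$c_w=(c_s\vee a_w)\wedge(c_{s'}\vee a_w)$$
is tight over $\{w\}$. It dominates $a_w\vee m$, and we add $w$ to $S$.

After $\Delta$ additions, $S$ has $\Delta+2$ sites, all in $B_{\Delta+1}(p)$. Two of them, say $s$ and $s'$, are non-adjacent. Then $c_s\wedge c_{s'}$ is tight over $\emptyset$ and dominates $m$.

**Step 3. Sharing the attraction among the factors.**

Call $b$ *admissible* for an edge $uv$ if it is tight over $\emptyset$ and $b\ge a_u\wedge a_v$. Taking the join of the configurations from Step 2, we obtain one $b_p$ that is admissible for all edges inside $B_1(p)$.

For such an edge $uv$ and an admissible $b$, put
$$s_A=b\vee\bigvee_{w\in A}a_w,\qquad \lambda(uv;b)=\mathbf I(s_u,s_v).$$
For $A\subseteq\{u,v\}$, all $s_A$ are tight. Also $s_u\vee s_v=s_{uv}$ and $s_u\wedge s_v=b=s_\emptyset$. So (2) and Lemma 2 give
$$\|\lambda(uv;b)\|_1=1+O(\varepsilon).\tag{4}$$

*The choice of $b$ does not matter.* Let $b'$ also be admissible. For each $A\subseteq\{u,v\}$, the rule gives
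$$\mathbf g(s_A\vee b')\approx\mathbf g(s_A)+\mathbf g(b')-\mathbf g(s_A\wedge b').$$
Add these relations for the two singletons, and subtract those for $\emptyset$ and $uv$. The result is
$$\lambda(uv;b\vee b')\approx\lambda(uv;b)-\mathbf I(s_u\wedge b',s_v\wedge b').$$
The last term is $\approx0$, since both of its arguments are tight over $\emptyset$. Exchanging the roles of $b$ and $b'$, we get
$$\lambda(uv;b)\approx\lambda(uv;b').\tag{5}$$

*The edges of a triangle have nearly the same vector.* Let $uvw$ be a triangle in $B_1(p)$ and take $b=b_p$. Write $\mathbf f(A)=\mathbf g(s_A)$ for $A\subseteq\{u,v,w\}$. Since $s_{uv}\wedge s_{uw}=s_u$,
$$\lambda(vw;b_p)-\mathbf I(s_{uv},s_{uw})=\mathbf f(uvw)-\mathbf f(uv)-\mathbf f(uw)-\mathbf f(vw)+\mathbf f(u)+\mathbf f(v)+\mathbf f(w)-\mathbf f(\emptyset).$$
The right side is symmetric in $u,v,w$. The rule gives $\mathbf I(s_{uv},s_{uw})\approx0$, and the same holds after permuting the three sites. Hence
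$$\lambda(uv;b_p)\approx\lambda(uw;b_p)\approx\lambda(vw;b_p).\tag{6}$$

For each regular $p$, choose a neighbor $p'$ and set $\lambda_p=\lambda(pp';b_p)$. For all other sites set $\lambda_p=0$. These vectors do not depend on $R$.

Since $N(p)$ is connected, (6) gives $\lambda_p\approx\lambda(pq;b_p)$ for every neighbor $q$ of a regular site $p$. If $q$ is regular too, then (5) gives $\lambda_p\approx\lambda_q$. At most $\varepsilon n$ sites are not regular. Together with (4), this yields
$$\sum_p\big|\,\|\lambda_p\|_1-1\big|+\sum_{\text{edges }pq}\|\lambda_p-\lambda_q\|_1=O(\varepsilon n).\tag{7}$$

**Step 4. Each factor serves few sites.**

Say that an edge $uv$ of $\Gamma[\Omega]$ *exceeds* a variable $i$ if $y(uv)_i>y(R)_i$. Let $T_j$ be the set of endpoints of edges that exceed some variable in the scope of $g_j$.

Fix $i$, and list the edges in decreasing order of $y(uv)_i$. If at least $m$ edges exceed $i$, then by (3) none of the first $m$ edges lies inside $R$. These edges contain a matching of size at least $m/(2\Delta)$. So the expected number of edges exceeding $i$ is at most
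$$\sum_{m\ge1}(1-\rho^2)^{\lceil m/(2\Delta)\rceil}\le\frac{2\Delta}{\rho^2}.$$
It follows that
$$\mathbb E|T_j|\le4\Delta k/\rho^2.\tag{8}$$

Now let $p$ be regular and shielded. The pair $(\{p\},R)$ is flat, so $a_p\wedge y(R)$ is tight over $\emptyset$. Thus $b=b_p\vee(a_p\wedge y(R))$ is admissible for $pp'$.

Suppose that $\lambda(pp';b)_j>0$. Then $a_p\vee b$ and $b$ differ on the scope of $g_j$, because otherwise $a_p\vee b\le a_{p'}\vee b$ on that scope. So some variable $i$ in the scope has $(a_p)_i>b_i$. Its values are totally ordered, so $(a_p)_i>y(R)_i$. Since $a_p\le\bigvee_{q\in N(p)}y(pq)$, an edge at $p$ exceeds $i$. Hence $p\in T_j$.

By (5), we conclude that
$$\sum_{j:\,p\notin T_j}\lambda_{p,j}=O(\varepsilon).\tag{9}$$

**Step 5. Rounding.**

Put $K=4\Delta k/(\varepsilon\rho^2)$. By (8) and Markov's inequality, $\Pr(|T_j|>K)\le\varepsilon$. Define
$$\lambda'_{p,j}=\lambda_{p,j}\cdot\mathbf 1\big[\,p\in T_j\text{ and }|T_j|\le K\,\big].$$
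By (4), (9) and the hypothesis of the lemma, $\mathbb E\sum_p\|\lambda_p-\lambda'_p\|_1=O(\varepsilon n)$. Fix an outcome of $R$ for which the sum is at most its expectation. Then (7) holds for $\lambda'$ as well, and each coordinate $j$ of $\lambda'$ is positive on at most $K$ sites.

Delete the $O(\varepsilon n)$ sites with $\|\lambda'_p\|_1<1/2$. Draw an infinite sequence of independent uniform pairs $(j,\theta)$ from $J\times[0,\Theta]$, where $\Theta$ exceeds all entries of $\lambda'$. Label each remaining site $p$ with the index $j$ of the first pair for which $\theta<\lambda'_{p,j}$. Two remaining sites $p,q$ get different labels with probability at most
$$\frac{\|\lambda'_p-\lambda'_q\|_1}{\sum_j\max(\lambda'_{p,j},\lambda'_{q,j})}\le2\|\lambda'_p-\lambda'_q\|_1.$$
So for some outcome, only $O(\varepsilon n)$ edges have differently labeled ends. Delete one end of each such edge. Every remaining component has a single label, and therefore at most $K$ sites. ∎

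### B.2. Proof of Theorem 3

**Constants.** Let $C\ge1$ be the constant of Lemma 3, and put $\varepsilon=\eta/C$. Let $r=\Delta+2$ and $M=\Delta^{r+3}$, so that $|B_{r+2}(p)|\le M$. Choose $\tau>0$ with $e^{2\Delta^2-\tau}\le\varepsilon/(4M)$, and put $L=\tau+2\Delta^2$. By Lemma 2, for $X\sim P$,
$$\frac1{1+e^{L}}\le\Pr\big(p\in X\mid X\setminus\{p\}\big)\le\frac{\varepsilon}{4M}.\tag{10}$$

Let $\rho\le1/6$ be a small constant, chosen below. We write $o(1)$ for quantities that tend to zero with $\rho$, uniformly in $H,k,Q$ and $\mu$. Suppose that
$$W_1(\mu,P)+\mathrm{KL}(\mu\|Q)<\rho n.$$
Since $\mathrm{KL}(\mu\|\cdot)$ is continuous at $Q$, we may assume that $Q$ is positive and $-\log Q\in\mathcal S_k$.

**Step 1. Smoothing.** Obtain $\tilde Q$ and $\tilde\mu$ from $Q$ and $\mu$ by flipping each bit independently with probability $\rho$. This channel is a product of pairwise attractive factors, so $-\log\tilde Q\in\mathcal S_k$ by Lemma 1. Flipping one bit changes $\log\tilde Q$ by at most $\log(1/\rho)$. By data processing, $\mathrm{KL}(\tilde\mu\|\tilde Q)\le\rho n$.

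Let $h$ be the binary entropy function. If $W_1(\nu,\nu')\le\sigma n$ with $\sigma\le1/2$, then the entropies of $\nu$ and $\nu'$ differ by at most $nh(\sigma)$. Indeed, in an optimal coupling, the vector of disagreements has entropy at most $nh(\sigma)$. Consequently, if single flips change $\log Q'$ by at most $L'$, then
$$|\mathrm{KL}(\nu\|Q')-\mathrm{KL}(\nu'\|Q')|\le n\big(h(\sigma)+L'\sigma\big).\tag{11}$$

Let $X\sim P$. Independently, let $R$ contain each site of $V$ with probability $\rho$. Let $\nu$ be the law of either $X$ or $X\cup R$. Then $W_1(\nu,P)\le\rho n$ and $W_1(\nu,\tilde\mu)\le3\rho n$. By (11),
$$\mathrm{KL}(\nu\|P)\le\delta n\quad\text{and}\quad\mathrm{KL}(\nu\|\tilde Q)\le\delta n,\tag{12}$$
where $\delta=\rho+h(3\rho)+3\rho\big(L+\log(1/\rho)\big)=o(1)$.

**Step 2. Conditional odds.** Put $\gamma=\sqrt\delta$, which we may assume is less than $1$. Draw $\theta$ uniformly from $[1-\gamma,1]$. Let $S$ contain each site independently with probability $\theta$, independently of $X$ and $R$.

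For $Q'\in\{P,\tilde Q\}$, let $\kappa(S)$ be the KL divergence from the marginal of $\nu$ on $S$ to that of $Q'$. By (12) and data processing, $0\le\kappa(S)\le\delta n$. Writing $\mathbb E_\theta$ for expectation at fixed $\theta$,
$$\frac{d}{d\theta}\mathbb E_\theta\,\kappa(S)=\sum_p\mathbb E_\theta\big[\kappa(S+p)-\kappa(S-p)\big].$$
By the chain rule, the bracket is the $\nu$-expected KL divergence between the conditional laws of bit $p$ under $\nu$ and under $Q'$, given the bits in $S-p$. Integrating over $\theta$ shows that its mean, over $S$ and a uniform site $p$, is at most $\delta/\gamma=\gamma$.

Apply Pinsker's inequality for both choices of $Q'$, and then the triangle inequality. For $Y\sim\nu$, the conditional probabilities of bit $p$ under $P$ and under $\tilde Q$, given that the bits in $S-p$ agree with $Y$, differ by at most $\sqrt{2\gamma}$ in mean.

Call $p$ *accurate at $(S,Y)$* if the two corresponding conditional log-odds differ by at most $\varepsilon/M$. By (10), the conditional probabilities under $P$ stay in a fixed compact subinterval of $(0,1)$. So Markov's inequality gives
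$$\frac1n\sum_p\Pr\big(p\text{ is not accurate at }(S,Y)\big)=o(1)\tag{13}$$
for both $Y=X$ and $Y=X\cup R$.

**Step 3. The energy around a sample.** Put $\Omega=S\setminus X$, and let $\tilde Q_S$ be the marginal of $\tilde Q$ on $S$. For $A\subseteq\Omega$, define
$$G(A)=\log\tilde Q_S(X\cap S)-\log\tilde Q_S\big((X\cap S)\cup A\big).$$
By Lemma 1, $G\in\mathcal S_k$. Call $p$ *good* if the following conditions hold.

- (a) The ball $B_{r+2}(p)$ is contained in $S$ and is disjoint from $X\cup R$.
- (b) Every $v\in B_r(p)$ is accurate at $(S,X\cup A)$ for every $A\subseteq B_r(p)$.
- (c) The site $p$ is accurate at $(S,X\cup R)$.

By (10), condition (a) fails with probability at most $\varepsilon/4+M(\gamma+\rho)$.

For a fixed set $A$ with $|A|\le M$, the law of $X\cup A$ is at most $(1+e^L)^MP$ pointwise, since single flips change $\log P$ by at most $L$. Each ball has at most $2^M$ subsets, and each site lies in at most $M$ balls. So (13) shows that (b) and (c) fail with probability $o(1)$, on average over $p$.

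Fix $\rho$ so small that the expected number of sites that are not good is at most $\varepsilon n$.

Let $p$ be good. Take $A\subseteq B_r(p)$ and $v\in B_r(p)\setminus A$. The gain $G(A+v)-G(A)$ is minus the conditional log-odds of $v$ under $\tilde Q$ at $(S,X\cup A)$. By (a), $B_2(v)$ lies in $S$ and misses $X$. So by Lemma 2, the same quantity for $P$ is $F(A+v)-F(A)$. By (b), the two gains differ by at most $\varepsilon/M$. Adding elements one at a time gives $|G(A)-F(A)|\le\varepsilon$. Thus $p$ is regular.

Put $R'=R\cap\Omega$. By (a), $p\in\Omega\setminus R'$, and
$$I_G(\{p\},R')=\big[G(\{p\})-G(\emptyset)\big]-\big[G(R'+p)-G(R')\big].$$
By (a), (b), (c) and Lemma 2, each bracket is within $\varepsilon/M$ of $\tau$. Thus $p$ is shielded.

**Step 4. Conclusion.** Fix $(S,X)$ so that the conditional expectation of the number of sites that are not good is at most $\varepsilon n$. Given $(S,X)$, the set $R'$ contains each site of $\Omega$ independently with probability $\rho$. Since $H$ is a subgraph of $\Gamma$, Lemma 3 gives
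$$\operatorname{frag}_\eta(H)\le\operatorname{frag}_\eta(\Gamma)\le\frac{4\Delta k}{\varepsilon\rho^2}.$$
The theorem follows with $c=\varepsilon\rho^2/(4\Delta)$, which is at most $\rho$. ∎

### B.3. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* There is a constant $\beta>0$ such that, for all large $n$, some $4$-regular graph $H$ on $n$ vertices has the following property (Bollobás, 1988). Every set $U$ of at most $n/2$ vertices has at least $\beta|U|$ edges leaving it.

If deleting a set $B$ leaves components of size at most $n/2$, then summing over the components gives $\beta(n-|B|)\le4|B|$. Hence $\operatorname{frag}_\eta(H)>n/2$ for $\eta=\beta/(2\beta+8)$.

Apply Theorem 3 with this $\eta$, and call its constant $c_1$. For $k\le c_1n/2$, every $Q\in\mathcal A_k$ and every $\mu$ satisfy
$$W_1(\mu,P)+\mathrm{KL}(\mu\|Q)\ge c_1n.\tag{14}$$
Taking $\mu=Q$ proves part 1.

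For the other parts we use a known transport inequality. The Dobrushin matrix of a positive distribution $P$ has as its $(p,q)$ entry the largest change in the conditional probability of bit $p$, given all other bits, caused by flipping bit $q$. If all its row and column sums are at most $1/2$, then for an absolute constant $C_0$ and all $\mu$,
$$W_1(\mu,P)\le C_0\sqrt{n\,\mathrm{KL}(\mu\|P)}.\tag{15}$$
This is the Gaussian concentration bound of Külske (2003), in the dual form of Bobkov and Götze (1999). For our $P$, each row and column has at most $M$ nonzero entries. By (10), each entry is at most $1/(4M)$. So (15) applies.

Now take $\mu\propto\sqrt{PQ}$, and write $D=D_{1/2}(P\|Q)$. A direct calculation gives $\mathrm{KL}(\mu\|P)+\mathrm{KL}(\mu\|Q)=D$. By (14) and (15),
$$c_1n\le C_0\sqrt{nD}+D.$$
Hence $D\ge c_2n$ for a constant $c_2>0$. Part 2 follows because $D_{1/2}$ is symmetric and $D_\alpha$ is nondecreasing in $\alpha$. Part 3 follows from
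$$1-\|P-Q\|_{\mathrm{TV}}=\sum_A\min\big(P(A),Q(A)\big)\le e^{-D/2}.$$
Take $c=\min(c_1,c_2)/2$. ∎

*Proof of Corollary 1.* Theorem 2 shows that 1 implies 2. Since $\mathrm{KL}\le D_\infty$, 2 implies 3.

Assume 3, and fix $\eta\in(0,1)$. Let $d\ge2$ bound the degrees, and take $\tau$ and $c$ from Theorem 3. By Lemma 2, the model (1) is $(4,\tau+2d^4)$-local. Let $k$ be the order that 3 provides for these parameters and $\delta=c/2$. Theorem 3 with $\mu=P$ gives $\operatorname{frag}_\eta(H)\le k/c$ for every graph in the family with at least $d^2+2$ vertices. The remaining graphs have bounded size, so the family is hyperfinite. ∎
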